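# Limits of Greedy Peeling for Multivariate Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate confidence area assigns an interval to each of $m$ variables so that all but $k$ of $n$ data vectors fall outside at most $l$ intervals. Korpela, Oikarinen, Puolamäki and Ukkonen compute narrow areas by greedily peeling off extreme values. We determine how good this method, and its refinements with look-ahead, can be on high-dimensional random data. Let the entries be independent with a positive, bounded, symmetric and unimodal density $f$. Let $n\to\infty$ with $l/m\to\beta\in(0,1)$, $k\le n/2$ and $m\gg(k+1)\log(en/(k+1))$. Then the approximation ratio of the greedy algorithm converges to an explicit constant greater than one, given by the convex hull of a Poisson process with intensity proportional to $f^2$. No rule that ranks extreme values by a common tie-free function of the next $r$ gaps beats the corresponding constant for $f^{r+1}$, however it chooses the $k$ outliers. Ranking by the sum of the gaps attains this constant, which for every $r$ is unbounded over $f$. We also show that the greedy algorithm is inconsistent for fixed $m$, under regularity conditions on the density and on the optimal areas.

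## 1 Introduction

Confidence intervals summarize data by a lower and an upper bound. Korpela et al. [1] carry this summary over to data vectors. Each variable gets an interval, a vector may miss $l$ of them, and the total width is minimized. The problem is NP-hard, and they propose two heuristics. The *minimum intervals* algorithm (MI) gives every variable the same coverage. The *greedy* algorithm (GR) repeatedly removes the extreme value that is farthest from its neighbor.

A hand-built $5\times2$ matrix is used in [1] to argue that GR has no worst-case guarantee. On independent uniform, normal and Cauchy data, however, it performs reasonably well. One might therefore hope to prove that GR is nearly optimal on large random samples, or that a better greedy criterion is. We show that both hopes fail, and by exactly how much. Two examples illustrate the reason and the size of the effect.

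### Example 1: one short gap stops the peeling.

Informally, GR cannot move an endpoint past two very close values while any other movable endpoint has a larger gap in front of it. Among $n$ values with density $f$, pairs at distance at most $\lambda/n^2$ occur near $x$ at rate $\lambda f(x)^2$. A variable has only a few such pairs, however large $n$ is, and its interval runs from the first pair to the last. The endpoints thus remain random. The optimal interval, in contrast, is determined by two quantiles.

### Example 2: Cauchy data.

Suppose that the algorithm may inspect the next $r$ gaps at each endpoint. For Cauchy data in the high-dimensional model of Sec. 3, the best limiting approximation ratio tends to
$$\frac{\pi/(2r+1)}{\sin(\pi/(2r+1))}$$
as the allowed fraction of violations tends to zero. This is about $1.209$ for $r=1$, which is the case of GR, $1.069$ for $r=2$, and $1.034$ for $r=3$.

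### Contributions

The first three results concern the model of Definition 3.3: independent entries from a symmetric unimodal density, many variables, and $l$ proportional to $m$.

- We prove a lower bound $\rho_r>1$ on the limiting approximation ratio of every peeling algorithm with look-ahead $r$ (Definition 3.2). The algorithm may know the density and may choose its outliers arbitrarily.
- We give a rule that attains $\rho_r$. In particular, GR has limiting ratio exactly $\rho_1$.
- We show that $\rho_r$ is unbounded over densities for each $r$. For a fixed density with nonzero slope at the optimal endpoints, $\rho_r-1$ is asymptotic to an explicit multiple of $r^{-2}$.
- For fixed $m$ and $l$, we show that GR is inconsistent if the density is positive with bounded marginals and the optimal boxes share an interior point. Here the variables may be dependent.

Sec. 2 reviews earlier work and Sec. 3 gives the definitions. Sec. 4 states the lower bounds, Sec. 5 gives the upper bounds, and Sec. 6 evaluates $\rho_r$. Sec. 7 concludes. The proofs are in the appendix.

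## 2 Related work

Greedy removal of data vectors was proposed for $l=0$ by Korpela, Puolamäki and Gionis [2], and extended to $l>0$ in [1]. Berg et al. [3] compute exact solutions by constraint optimization. For $l=0$, Tatti [4] gives a $(\sqrt n+1)$-approximation and a conditional hardness result. These guarantees concern worst-case inputs. We know of no earlier limit theorem for GR on random data, or lower bound for its look-ahead variants. Our bounds use no complexity assumptions.

Peeling is also the basis of the PRIM method of Friedman and Fisher [5], which removes a fraction of the data in each step. Venter [6] estimates a mode by the shortest span of $r$ consecutive gaps, with $r$ growing with the sample. The effect studied here arises because each decision rests on a bounded number of gaps.

Two of our ingredients are classical. Poisson limits for short distances and short sums of gaps appear in Silverman and Brown [7] and Dembo and Karlin [8]. The observation that peeling down to a threshold gives an order-independent result is familiar from graph cores [9]. The main new steps are a thinning inequality that constrains all rules with look-ahead $r$ at once, and a comparison that identifies the best of them.

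## 3 Problem definition

The data vectors $x_1,\dots,x_n$ are the rows of an $n\times m$ matrix. We first recall the problems of [1].

**Definition 3.1.** A *confidence area* is a tuple $E=(J_1,\dots,J_m)$ of closed intervals. Its *size* is $A=\sum_j|J_j|$. The *error* $V(x\mid E)$ is the number of $j$ with $x(j)\notin J_j$.

**Problem 3.1 (ProbCI).** Given a distribution $F$ on $\mathbb R^m$, minimize $A$ subject to $\Pr_{x\sim F}[V(x\mid E)>l]\le\alpha$.

**Problem 3.2 (CombCI).** Minimize $A$ subject to $V(x_i\mid E)\le l$ for at least $n-k$ rows. We write $\mathrm{OPT}$ for the minimum.

In all our models the entries are almost surely distinct. A sorted column has a lower and an upper *side*, and its *gaps* are the differences of consecutive entries.

**Definition 3.2.** A *peeling algorithm with look-ahead $r$* uses a measurable function $\varphi:(0,\infty)^r\to\mathbb R$ that is *tie-free*, meaning that its level sets have Lebesgue measure zero. The *key* of a side is $\varphi$ of the first $r$ current gaps, read inwards. It is $+\infty$ if fewer than $r$ gaps remain.

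The algorithm first discards $k$ rows by any rule. It then opens all sides and repeats the following steps while some side is open.

1. Take an open side with the largest key, and consider its extreme entry.
2. If the row of this entry has already lost $l$ entries, *refuse* the removal and close the side. Otherwise remove the entry.
3. If the column now has one entry, close both of its sides.

The output consists of the ranges of the remaining columns.

The output is feasible for CombCI. The function $\varphi$ may depend on $n,m,k,l$ and on the distribution. The rule for discarding rows may inspect all the data.

The algorithm GR has $r=1$ and $\varphi(g)=g$, and the loop above is its routine FindEnvelope. Step 3 covers a case that the pseudocode in [1] leaves unspecified. GR discards its rows in $k$ rounds. In each round it runs the loop afresh on the retained rows and discards a row of largest *gain*. The gain of a row is the sum of the first gaps at the sides where it ends up extreme. Columns with one entry contribute zero.

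**Definition 3.3.** In the *high-dimensional model*, all entries are independent with a fixed density $f$ that is positive, bounded, even, and non-increasing on $[0,\infty)$. As $n\to\infty$,
$$\frac lm\to\beta\in(0,1),\qquad k\le\frac n2,\qquad (k+1)\log\frac{en}{k+1}=o(m).$$
We define $z$ by $\int_{-z}^zf=1-\beta$.

For bounded $k$ the last condition says $\log n=o(m)$. If $n=o(m)$, it holds for every $k\le n/2$. The scaling $l\approx\beta m$ is the one considered for large $m$ in [1, Sec. 4.1].

## 4 Theoretical observations

### 4.1 A lower bound for peeling

Fix $r\ge1$ and put
$$G(x)=\int_x^\infty f^{r+1},\qquad Q_\lambda(x)=\big(1-e^{-\lambda G(x)}\big)\big(1-e^{-\lambda G(-x)}\big).$$
Thus $Q_\lambda(x)$ is the probability that $x$ lies in the convex hull of a Poisson process with intensity $\lambda f^{r+1}$. The coverage $\int Q_\lambda f$ increases continuously and strictly from $0$ to $1$ with $\lambda$. Define $\lambda_r$, $W_r$ and $\rho_r$ by
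$$\int Q_{\lambda_r}f=1-\beta,\qquad W_r=\int Q_{\lambda_r},\qquad \rho_r=\rho_r(f,\beta)=\frac{W_r}{2z}.$$
Since $xf(x)\le1/2$, we have $\int_0^\infty G=\int_0^\infty xf(x)^{r+1}dx<\infty$, so $W_r$ is finite. Moreover,
$$W_r-2z=\int\big(Q_{\lambda_r}-\mathbf 1_{[-z,z]}\big)\Big(1-\frac f{f(z)}\Big).\tag{4.1}$$
The integrand is nonnegative, and positive for large $|x|$. Hence $\rho_r>1$.

**Theorem 4.1.** *In the high-dimensional model, $\mathrm{OPT}/m\to2z$ in probability. For fixed $r$, every sequence of peeling algorithms with look-ahead $r$ produces areas whose size satisfies*
$$\Pr[A\ge(\rho_r-\delta)\,\mathrm{OPT}]\to1\qquad\text{for all }\delta>0.$$

The proof reduces the algorithm to a stopping rule in a single column. A stop is caused by $r+1$ consecutive values, and these remain consecutive when other values are deleted. This implies that the rate of stops cannot grow faster than the power $r+1$ of the density. We then show that this extreme rate is the best one.

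### 4.2 A fixed number of variables

Short gaps also obstruct GR when only the number of rows grows.

**Theorem 4.2.** *Fix $0\le l<m$ and $\alpha\in(0,1)$. Let $F$ have a positive density on $\mathbb R^m$ with bounded one- and two-dimensional marginal densities. Suppose that there is a point $v$ such that $v(j)$ is interior to $J_j$, for every $j$ and every optimal solution of ProbCI. Let $A^*$ be the optimal size. Run GR with $k=\lfloor\alpha n\rfloor$ on $n$ independent vectors from $F$. Then, for some $\delta>0$,*
$$\liminf_{n\to\infty}\Pr[A_{\rm GR}\ge A^*+\delta]\ge\delta .$$

In contrast, $\limsup\mathrm{OPT}\le A^*$ almost surely, since a slightly enlarged optimal area has coverage above $1-\alpha$.

For $l=0$ and $\alpha<1/2$, the vector of medians can serve as $v$. The theorem then covers every nonsingular normal distribution.

For $1\le l<m$, it covers independent standard Cauchy variables when $\alpha$ is small. Indeed, equal intervals of width $O(\alpha^{-1/(l+1)})$ are feasible. An area with a zero-width interval needs another interval that misses mass at most $\alpha^{1/l}$, and so has size $\Omega(\alpha^{-1/l})$. Hence all optimal widths are positive. The optimal intervals are then centered at $0$, since centering would otherwise strictly increase the coverage.

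## 5 Algorithms

### 5.1 Greedy algorithm with look-ahead

The *span key* $\varphi(g_1,\dots,g_r)=g_1+\dots+g_r$ is the width that the next $r$ removals would save. It matches the lower bound.

**Theorem 5.1.** *In the high-dimensional model with fixed $r$, peeling with the span key gives $A/\mathrm{OPT}\to\rho_r$ in probability, whatever rule discards the rows. In particular, $A_{\rm GR}/\mathrm{OPT}\to\rho_1$ in probability.*

In this model, therefore, the $k$ rounds that GR spends on selecting outliers have no first-order effect on the size.

### 5.2 Minimum intervals

The algorithm MI takes in each column the shortest interval containing $t$ entries. We let $t$ be the least value that makes the area feasible.

**Lemma 5.1.** *In the high-dimensional model, if $f$ has a finite absolute moment of some positive order, then $A_{\rm MI}/\mathrm{OPT}\to1$ in probability.*

Thus for normal and Cauchy data the simpler algorithm is asymptotically strictly better. The experiments of [1] also tend to favor MI.

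## 6 Evaluation of the ratio

**Theorem 6.1.** *Let $f$ be as in Definition 3.3.*

*(a) If $f(x)\sim cx^{-\nu-1}$ as $x\to\infty$, with $c,\nu>0$, and $d=(r+1)(\nu+1)-1$, then*
$$\lim_{\beta\to0}\rho_r=\Gamma(1-1/d)\,\Gamma(1+\nu/d)^{1/\nu}.$$

*(b) For every $r$ and $\beta$, $\ \sup_f\rho_r(f,\beta)=\infty$.*

*(c) If $f$ and $\beta$ are fixed and $f'(z)$ exists and is negative, then as $r\to\infty$,*
$$\rho_r=1+\frac{\pi^2f(z)}{12\,z\,|f'(z)|}\cdot\frac{1+o(1)}{r^2}.$$

Part (a) with $\nu=1$ gives Example 2. With $r=1$ and $\nu\to0$, it shows that the ratio of GR is unbounded already on Student distributions. Under the hypothesis of (c), a look-ahead of order $\delta^{-1/2}$ is necessary and sufficient for a limiting ratio of $1+\delta$. By (b), no fixed look-ahead gives a bounded ratio for all densities.

## 7 Concluding remarks

In the high-dimensional model GR already uses the best function of one gap, and a better choice of outliers cannot help it. Within the class of peeling algorithms, only a longer look-ahead reduces the limiting loss.

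Our results give no rate of convergence. The losses in Example 2 are limits, and for $n=m=500$ and $l=50$ the difference between GR and MI reported in [1] on Cauchy data is only about 3%. For fixed $m$ we have proved inconsistency, but we have not identified a limit law for the area or treated optima with zero-width intervals.

## References

[1] J. Korpela, E. Oikarinen, K. Puolamäki, A. Ukkonen. Multivariate confidence intervals. *SDM*, 2017. Extended version: arXiv:1701.05763.

[2] J. Korpela, K. Puolamäki, A. Gionis. Confidence bands for time series data. *Data Min. Knowl. Discov.* 28, 2014.

[3] J. Berg, E. Oikarinen, M. Järvisalo, K. Puolamäki. Minimum-width confidence bands via constraint optimization. *CP*, 2017.

[4] N. Tatti. Approximation algorithms for confidence bands for time series. *ECML PKDD*, 2021. arXiv:2112.06225.

[5] J. H. Friedman, N. I. Fisher. Bump hunting in high-dimensional data. *Stat. Comput.* 9, 1999.

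[6] J. H. Venter. On estimation of the mode. *Ann. Math. Statist.* 38, 1967.

[7] B. Silverman, T. Brown. Short distances, flat triangles and Poisson limits. *J. Appl. Probab.* 15, 1978.

[8] A. Dembo, S. Karlin. Poisson approximations for $r$-scan processes. *Ann. Appl. Probab.* 2, 1992.

[9] D. W. Matula, L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *J. ACM* 30, 1983.

## A Appendix

We write "w.h.p." for "with probability tending to one".

### A.1 Proof of Theorem 4.1

Put $N=n-k$ and $\mu(J)=\int_Jf$. For a set $I$ of $N$ rows, let $\mu_j$ be the empirical distribution of column $j$ on $I$.

By Definition 3.3, we can choose $\varepsilon=\varepsilon_n\to0$ with $\varepsilon^2m/\log\big(n\binom nk\big)\to\infty$. Hoeffding's inequality and a union bound then give the following principle.

> **(H)** Suppose that for each $I$ we specify $O(n)$ averages of $m$ independent $[0,1]$-valued variables. Then w.h.p. all these averages, for all $I$, are within $\varepsilon$ of their means.

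Because (H) holds for all $I$ simultaneously, it covers every rule for discarding rows. Together with the Glivenko–Cantelli theorem it gives, w.h.p. and uniformly in $I$,
$$\sum_j\ \sup_{J\text{ interval}}|\mu_j(J)-\mu(J)|=o(m).\tag{A.1}$$

**Lemma A.1.** *$\mathrm{OPT}/m\to2z$ in probability.*

*Proof.* For fixed $\delta>0$, the area with all intervals equal to $[-z-\delta,z+\delta]$ is feasible w.h.p., by (H).

Conversely, a feasible area satisfies $\sum_j\mu_j(J_j)\ge m-l$ for some $I$. By (A.1), $\sum_j\mu(J_j)\ge(1-\beta)m-o(m)$. The inequality $\int_J(f-f(z))\le\int_{-z}^z(f-f(z))$ gives
$$|J|\ge2z+\frac{\mu(J)-(1-\beta)}{f(z)}.$$
Summing over the columns finishes the proof. ∎

**Reduction to one column.** Fix a level $u\in\mathbb R$. In a finite set of reals, a *window* consists of $r+1$ consecutive points. It is a *lower stop* if $\varphi$ of its gaps, read from the left, is at most $u$. It is an *upper stop* if this holds for the gaps read from the right.

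Let $a$ be the left end of the leftmost lower stop, and $b$ the right end of the rightmost upper stop. The *core* is $[a,b]$ if both stops exist and $[a,b]$ contains at least $r+1$ points. Otherwise the core is empty. Write $K_j$ for the core of column $j$ on $I$.

For a fixed $I$, let $c(u)=\mathbb E\,\mu_j(K_j)$. This is non-decreasing in $u$, with limits $0$ and $1$. It is continuous because $\varphi$ is tie-free and the gaps have a joint density. Choose $u=u_n$ with
$$c(u_n)=1-l/m+\varepsilon,$$
and put $p_n(x)=\Pr[x\in K_j]$. By the Glivenko–Cantelli theorem,
$$\int p_nf=\mathbb E\,\mu(K_j)=c(u_n)+o(1)\to1-\beta.\tag{A.2}$$

**Lemma A.2.** *For each fixed $M$, w.h.p. the output satisfies*
$$m\int_{-M}^Mp_n-o(m)\le A\le\sum_j|K_j|,$$
*where the cores are taken on the retained rows.*

*Proof.* Fix $I$. By exchangeability, a given row of $I$ lies in $K_j$ with probability $c(u_n)$, independently over $j$. By (H), we may therefore assume, for all $I$, that each row of $I$ has at most $l$ entries outside the cores, and that $\sum_j\mu_j(K_j)\le m-l+2\varepsilon m$.

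Consider the initial phase of the loop in which the largest key exceeds $u_n$. A side that reaches an end of an intact nonempty core has key at most $u_n$. So in this phase the algorithm only tries to remove entries outside the cores. A refusal would require $l+1$ such entries in one row, and therefore none occurs.

When the phase ends, each column either has one entry, or begins with a lower stop and ends with an upper stop. Its range is thus $K_j$ if $K_j\neq\emptyset$, and a single point otherwise. Later steps only shrink the ranges. This proves the upper bound.

The final intervals $J_j$ satisfy $\sum_j\mu_j(J_j)\ge m-l$. Hence
$$\sum_j\mu_j(K_j\setminus J_j)\le2\varepsilon m+m/N.$$
Each set $K_j\setminus J_j$ consists of at most two intervals, so (A.1) gives $\sum_j\mu(K_j\setminus J_j)=o(m)$. Since $f\ge f(M)>0$ on $[-M,M]$,
$$A\ge\sum_j\big|K_j\cap[-M,M]\big|-o(m).$$
By (H), the last sum is $m\int_{-M}^Mp_n+o(m)$ w.h.p. ∎

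The next lemma restricts the possible limits of $p_n$.

**Lemma A.3.** *Every subsequence has a further subsequence along which $p_n\to p$ almost everywhere, where either $\int p=\infty$ or*
$$p(x)=\big(1-e^{-s(x)}\big)\big(1-e^{-s(-x)}\big),\qquad s(x)=\int_x^\infty g(|y|)f(y)^{r+1}dy<\infty,\tag{A.3}$$
*for some non-decreasing function $g\ge0$.*

*Proof.* **Poissonization.** Take the first $N$ and the first $N'$ terms of one i.i.d. sequence with density $f$, where $N'$ is an independent Poisson variable with mean $N$. The second sample is a Poisson process $\Pi$ with intensity $Nf$, and $|N-N'|\le N^{2/3}$ w.h.p. Condition on such a value of $N'$.

The leftmost lower stop of the larger sample loses a point in the smaller one with probability $O(N^{-1/3})$. The leftmost lower stop of the smaller sample is split by an added point with probability $O(N^{-1/3}\log N)$, since the largest $\mu$-mass of a gap has mean $O(\log N/N)$. If neither happens, the two samples have the same leftmost lower stop, or both have none. The same holds for the rightmost upper stops. These two windows determine the core, so we may compute $p_n$ from $\Pi$, with error $o(1)$.

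**Passing to the limit.** For an open interval $J$, let $q_n(J)$ be the probability that $J$ contains a lower stop of $\Pi$. This event depends only on $\Pi\cap J$. By symmetry, $q_n(J)$ is also the probability that $-J$ contains an upper stop. Put $H_n(x)=1-q_n((-\infty,x))$. By Helly's theorem, $H_n\to H$ pointwise along a further subsequence.

For fixed $x$ and $\delta>0$, w.h.p. every window whose range contains $x$ lies in $(x-\delta,x+\delta)$. Consequently, if $H$ is continuous at $x$, it has probability $o(1)$ that some lower stop straddles $x$ while none lies in $(-\infty,x)$. Independence on disjoint intervals now gives
$$p_n(x)\to p(x):=(1-H(x))(1-H(-x))\tag{A.4}$$
if $H$ is continuous at $x$ and $-x$, and
$$H_n(y)=H_n(x)\big(1-q_n((x,y))\big)+o(1)\tag{A.5}$$
if $H$ is continuous at $x$ and $y>x$. So far the argument applies to any sequence of levels.

**Thinning.** Let $J$ and $J'$ be bounded open intervals of equal length, with every point of $J'$ at least as far from $0$ as every point of $J$. Then $\Pi\cap J'$ has the law of a translated independent thinning of $\Pi\cap J$. Each point is retained with probability at least $\inf_{J'}f/\sup_Jf$. A lower stop whose $r+1$ points are all retained is still a lower stop. Therefore
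$$q_n(J')\ge\Big(\frac{\inf_{J'}f}{\sup_Jf}\Big)^{r+1}q_n(J).\tag{A.6}$$

**Regularity.** Suppose that $\int p<\infty$. By (A.2), $H<1$ somewhere, and so (A.4) forces $H(-\infty)=1$. Hence there are points $x'$, arbitrarily far to the left, at which $H$ is positive and differentiable. At such a point, (A.5) gives $\lim_nq_n((x',x'+\delta))=O(\delta)$. By (A.6), for every $M$ there is then a constant $C$ such that
$$\limsup_nq_n(J)\le C|J|\qquad\text{for }J\subset[-M,M],\ |J|\le1.$$

Locally, and for small $\delta$, this gives
$$H(x)-H(x+\delta)\le\limsup_nq_n((x-\delta,x+\delta))\le2C\delta.$$
So $H$ is locally Lipschitz, and (A.5) holds at every $x$. That identity gives $H(x+\delta)\ge(1-C\delta)H(x)$ locally, so $H$ is everywhere positive. We may therefore write $H(x)=\exp(-\int_{-\infty}^xh)$, where $h=-H'/H\ge0$.

Call $x$ *regular* if $H$ is differentiable and $f$ is continuous at $x$. Almost every point is regular. At a regular point, (A.5) gives $\lim_nq_n((x,x+\delta))=h(x)\delta+o(\delta)$. Letting $\delta\to0$ in (A.6) yields
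$$\frac{h(x')}{f(x')^{r+1}}\ge\frac{h(x)}{f(x)^{r+1}}\qquad\text{for regular }x,x'\text{ with }|x|<|x'|.$$
Thus $h(x)=g(|x|)f(x)^{r+1}$ almost everywhere, with $g$ non-decreasing. In particular $h$ is even almost everywhere, and (A.4) becomes (A.3). ∎

It remains to show that a constant $g$ is best.

**Lemma A.4.** *If $p$ has the form (A.3) and $\int pf=1-\beta$, then $\int p\ge W_r$.*

*Proof.* Write $Q=Q_{\lambda_r}$, $s_0=\lambda_rG$, $T=2s(0)$ and $T_0=2s_0(0)$. The function
$$\psi_T(\sigma)=(1-e^{-\sigma})(1-e^{-(T-\sigma)})$$
increases in $\sigma\in[0,T/2]$ and in $T$. On $[0,\infty)$ we have $p=\psi_T(s)$ and $Q=\psi_{T_0}(s_0)$. The ratio $s/s_0$ is non-decreasing there, because $s(x)/G(x)$ is the average of $g$ over $(x,\infty)$ with weight $f^{r+1}$.

We claim that $p(x)\ge Q(x)$ implies $p(y)\ge Q(y)$ whenever $0\le x<y$. Put $\sigma=s(x)$ and $\sigma_0=s_0(x)$. Since $T/T_0\le\sigma/\sigma_0$, we have $T-\sigma\le(\sigma/\sigma_0)(T_0-\sigma_0)$. So $\sigma<\sigma_0$ would give $p(x)<Q(x)$, and hence $\sigma\ge\sigma_0$.

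Let $\theta=s_0(y)/\sigma_0\in(0,1)$. Then $s(y)\ge\theta\sigma$, so $p(y)\ge\psi_T(\theta\sigma)$. If $T\ge T_0$, this is at least $\psi_{T_0}(\theta\sigma_0)=Q(y)$.

If $T<T_0$, then $t:=T-\sigma<T_0-\sigma_0$. We have
$$\frac{\psi_T(\theta\sigma)}{\psi_T(\sigma)}=\frac{1-e^{-\theta\sigma}}{1-e^{-\sigma}}\left(1+\frac{1-e^{-(1-\theta)\sigma}}{e^t-1}\right).$$
Regard the right side as a function of $\sigma$ and $t$. The first factor increases in $\sigma$, because $w/(e^w-1)$ decreases in $w$. The second factor increases in $\sigma$ and decreases in $t$. Hence $p(y)/p(x)\ge Q(y)/Q(x)$, and the claim follows.

Since $\int(p-Q)f=0$, there is thus an $x_0\ge0$ with $p\le Q$ for $|x|<x_0$ and $p\ge Q$ for $|x|>x_0$. Therefore
$$f(x_0)\int(p-Q)=\int(p-Q)\big(f(x_0)-f\big)\ge0.\qquad∎$$

By (A.2) and Lemmas A.3 and A.4, every subsequence has a further subsequence whose limit satisfies $\int p\ge W_r$. Along it, Lemma A.2 with a large $M$ gives $A/m\ge W_r-\delta$ w.h.p. The same therefore holds along the whole sequence. With Lemma A.1, this proves Theorem 4.1. ∎

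### A.2 Proof of Theorem 4.2

Write $\mathrm{Ex}(E)=\{x:V(x\mid E)>l\}$. Allow endpoints in $[-\infty,\infty]$, so that the set of areas is compact. The size is lower semicontinuous. If $E_n\to E$, the indicators of $\mathrm{Ex}(E_n)$ converge almost everywhere to that of $\mathrm{Ex}(E)$. An interval degenerate at infinity can be replaced by a finite point without changing size or coverage.

The optimal areas thus form a nonempty compact set, and by hypothesis their intervals are finite and contain the $v(j)$ in their interiors. So there are a number $t$ and closed intervals $U_j$ of positive length such that every optimal area satisfies
$$U_j\subset\operatorname{int}J_j\quad\text{and}\quad J_j\subset(-t,t)\qquad\text{for all }j.$$
Every optimal area has $F(\mathrm{Ex}(E))=\alpha$, since otherwise it could be shrunk.

**A trap occurs with positive probability.** Call an ordered pair of rows $(i,i')$ *well placed* if

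- $t<x_{i'}(1)<x_i(1)<t+1$;
- $x_i(j)\in(t,t+1)$ for $2\le j\le l+1$;
- every other coordinate of the two rows lies in the corresponding $U_j$.

Such a pair is a *trap* if $x_i(1)-x_{i'}(1)$ is the unique smallest distance between two entries of a common column, over all columns.

Let $Y$ count the well-placed pairs with $x_i(1)-x_{i'}(1)\le\eta/n^2$. Let $Y'$ count all unordered pairs of entries in a common column at distance at most $\eta/n^2$. Then $\mathbb EY\to c\eta$ with $c=\int_t^{t+1}g_1g_2>0$. Here $g_1,g_2$ are the bounded positive functions obtained by integrating the density over the prescribed ranges of coordinates $2,\dots,m$ for the two rows.

Also $\mathbb E[Y(Y'-1)]\le C\eta^2+o(1)$, by the bounds on the marginals. Disjoint pairs of rows contribute $O(\eta^2)$, pairs sharing one row contribute $O(1/n)$, and the same pair in two columns contributes $O(1/n^2)$. A trap therefore exists with probability at least
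$$\mathbb E\big[Y\mathbf 1_{\{Y'=1\}}\big]\ge c\eta-C\eta^2-o(1).$$
For a small fixed $\eta$, this is bounded away from zero.

**A trap prevents convergence.** Suppose that the theorem is false. Then we can select a deterministic sequence of data sets, with $n\to\infty$ and distinct entries, such that each has a trap $(i,i')$, the empirical distributions converge to $F$ uniformly over boxes, and $A_{\rm GR}\le A^*+o(1)$.

Along a subsequence the outputs $E_n^*$ converge to an area $E^*=(J_j^*)$, which is optimal. For large $n$, row $i$ has $l+1$ coordinates outside $E_n^*$, so it has been discarded.

Consider the first round in which one of $i,i'$ is discarded, and call this row $y$. Let $E_n$ be the area computed in that round, and pass to a subsequence with $E_n\to E=(J_j)$. All rows in $\mathrm{Ex}(E_n)\cup\mathrm{Ex}(E_n^*)$ are among the $k$ discarded rows. This set is a disjoint union of boundedly many boxes, so $F(\mathrm{Ex}(E)\cup\mathrm{Ex}(E^*))\le\alpha$. Hence
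$$F\big(\mathrm{Ex}(E)\setminus\mathrm{Ex}(E^*)\big)=0.\tag{A.7}$$

At least $(m-l)(n-k)>m$ entries survive the loop, so the largest gain is positive. Thus $y$ is extreme at a side of a column with at least two entries. That side was closed by refusing $y$, so $y$ has lost $l$ entries in other columns. In at least $l+1$ columns, then, $y$ is not interior to the interval of $E_n$. The coordinates of $y$ are bounded, so at least $l+1$ intervals of $E$ fail to cover $\mathbb R$.

It follows that $J_j^*\subset J_j$ for every $j$. Otherwise choose $l$ of those columns, different from $j$. Consider the vectors that lie in $J_j^*\setminus J_j$ in column $j$, outside $E$ in the $l$ chosen columns, and inside $E^*$ in all others. They form a set of positive probability, contrary to (A.7).

For large $n$, each $U_j$ is therefore interior to the $j$th interval of $E_n$. In particular, the lower side of column 1 stays below $t$. If $y=i'$, then $y$ is interior in all columns but the first, so $l=0$ and $i'$ is the upper extreme of column 1. This is impossible, because for $l=0$ no entry is removed and $i$ lies above $i'$.

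Hence $y=i$. This row has lost its entries in $l$ of the columns $1,\dots,l+1$, is extreme in the remaining one, and is interior in all other columns. There are two cases.

- *Row $i$ is extreme in column 1.* Its gain is then $x_i(1)-x_{i'}(1)$. The lower extreme of column 1 has a larger gain, so $i$ is not discarded.
- *Row $i$ lost its entry in column 1.* The key at that step was the smallest distance in the data, so all other sides were already closed. The side at which $i$ is extreme had therefore already refused $i$. But then $i$ had already lost $l$ entries and could not lose another.

Both cases are contradictory. ∎

### A.3 Proof of Theorem 5.1

We use the notation of Sec. A.1. Call a set of $r+1$ points with diameter at most $u$ a *cluster*. For the span key, an interval contains a stop exactly when it contains a cluster, and the core is the convex hull of all clusters.

First take levels $u$ with $N^{r+1}u^r/r!\to\lambda\in(0,\infty)$. Let $Z$ count the clusters of $\Pi$ in an interval $J$. By dominated convergence,
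$$\mathbb EZ=\int_JNf(x)\frac{\big(N\mu((x,x+u]\cap J)\big)^r}{r!}\,dx\to\lambda\int_Jf^{r+1}.$$
Ordered pairs of disjoint clusters have mean number $(\mathbb EZ)^2$. Pairs of distinct clusters sharing a point have mean number $O\big(\sum_{i=r+2}^{2r+1}N^iu^{i-1}\big)=o(1)$. Hence
$$\mathbb EZ-\tfrac12(\mathbb EZ)^2-o(1)\le q_n(J)\le\mathbb EZ.$$

Partition $(-\infty,x)$ into finitely many intervals on which $\int f^{r+1}$ is small. Their contents are independent, and the mean number of clusters straddling a division point is $O((Nu)^{r+1})=o(1)$. Letting $n\to\infty$ and then refining the partition gives $H_n(x)\to e^{-\lambda G(-x)}$. By (A.4), the probability that the core contains $x$ tends to $Q_\lambda(x)$, and so $c(u)\to\int Q_\lambda f$.

Since $c$ is monotone, the levels $u_n$ of Sec. A.1 must satisfy $N^{r+1}u_n^r/r!\to\lambda_r$. Thus $p_n\to Q_{\lambda_r}$. By (H), w.h.p. and for all $I$,
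$$\sum_j\big|K_j\cap[-M,M]\big|\le mW_r+o(m).$$

Finally, for every $I$, the core $K_j$ is contained in the core $K_j'$ of all $n$ entries of column $j$ at level $u_n$. Count clusters by their largest point. For $x>1$ and large $n$, the probability that $K_j'$ reaches beyond $x$ is at most
$$n^{r+1}u_n^r\int_x^\infty f(y-1)^{r+1}dy\le CG(x-1),$$
where we used $n\le2N$. So $\mathbb E|K_j'\setminus[-M,M]|\le2C\int_{M-1}^\infty G$, which tends to zero as $M\to\infty$. Markov's inequality and Lemma A.2 give $A/m\le W_r+\delta$ w.h.p., for every $\delta>0$. Theorem 4.1 completes the proof. ∎

### A.4 Proof of Lemma 5.1

Fix a small $\eta>0$, and let $mB$ be the size of the area formed by the shortest intervals with $t=\lceil(1-\beta+\eta)n\rceil$ entries. The error of each row is binomial with parameters $m$ and $1-t/n$. So this area is feasible w.h.p., and then $\mathrm{OPT}\le A_{\rm MI}\le mB$.

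Each width is at most the range of the $t$ central entries. That range converges in probability to $2z_\eta$, where $\mu([-z_\eta,z_\eta])=1-\beta+\eta$. It also converges in mean. Indeed, it exceeds $2x$ with probability at most $2^n\mu(\{|y|>x\})^{cn}$ for some $c>0$, and the moment assumption then gives uniform integrability.

Thus $\limsup\mathbb EB\le2z_\eta$. By Lemma A.1, $\mathbb E(2z-B)_+\to0$, so $\limsup\mathbb E(B-2z)_+\le2z_\eta-2z$. Apply Markov's inequality and let $\eta\to0$. ∎

### A.5 Proof of Theorem 6.1

**(a)** As $\beta\to0$ we have $\lambda=\lambda_r\to\infty$. Put $\sigma=(\lambda c^{r+1}/d)^{1/d}$. Then $\lambda G(\sigma y)\to y^{-d}$ for $y>0$, and $Q_\lambda(x)=1-e^{-\lambda G(|x|)}+O(e^{-\lambda G(0)})$.

On $[1,\infty)$, the functions $G(x)$ and $f(x)$ lie between constant multiples of $x^{-d}$ and $x^{-\nu-1}$, respectively. On $[-1,1]$, the function $1-Q_\lambda$ is exponentially small in $\lambda$. Since also $Q_\lambda(x)\le\lambda G(|x|)$, dominated convergence gives
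$$W_r\sim2\sigma\int_0^\infty\big(1-e^{-y^{-d}}\big)dy=2\sigma\,\Gamma(1-1/d)$$
and
$$\beta=\int(1-Q_\lambda)f\sim2c\sigma^{-\nu}\int_0^\infty e^{-y^{-d}}y^{-\nu-1}dy=\frac{2c}{\nu}\,\sigma^{-\nu}\,\Gamma(1+\nu/d).$$
On the other hand $\beta\sim(2c/\nu)z^{-\nu}$. Eliminating $\sigma$ gives the formula.

**(b)** For small $a>0$, put $\eta=a^{1+1/r}$ and
$$f(x)=\begin{cases}1-\beta-a,&|x|\le1/2,\\ a,&1/2<|x|\le1,\\ \eta\,e^{-2\eta(|x|-1)/\beta},&|x|>1.\end{cases}$$
This density satisfies Definition 3.3, with $z=1$. Both $G(1/2)$ and $G(1+1/\eta)$ equal $a^{r+1}$ times a positive constant depending only on $r$ and $\beta$.

Suppose that $W_r$ stays bounded along a sequence $a\to0$. Since $Q=Q_{\lambda_r}$ is non-increasing in $|x|$, we get $Q(1+1/\eta)\to0$. For $x\ge0$, the factor $1-e^{-\lambda_rG(-x)}$ is at least $Q(0)\ge1-\beta$. Hence $\lambda_rG(1+1/\eta)\to0$. It follows that $\lambda_rG(1/2)\to0$ and $Q(1/2)\to0$. But then
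$$1-\beta=\int Qf\le(1-\beta-a)+o(a)+\eta W_r<1-\beta$$
for small $a$, a contradiction.

**(c)** Put $\kappa=|f'(z)|/f(z)$, and substitute
$$\lambda=\frac{\tau\kappa r}{f(z)^{r+1}},\qquad x=z+\frac y{\kappa r},$$
with $\tau$ in a compact subset of $(0,\infty)$. Choose $\delta>0$ with $f(x)\le f(z)e^{-\kappa(x-z)/2}$ on $[z,z+\delta]$. Beyond $z+\delta$ we use $f^{r+1}\le f(z+\delta)^{r-1}f^2$. Then $\lambda G(x)-\tau e^{-y}\to0$ for fixed $y$, and
$$1-Q_\lambda(x)\le2e^{-\tau|y|}\quad(0\le x<z),$$
$$Q_\lambda(x)\le2\tau e^{-y/2}+O\big(re^{-\kappa\delta r/2}\big)\int_x^\infty f^2\quad(x>z).$$
The last term has an exponentially small integral over $x>z$. These bounds, together with $|f(x)-f(z)|\le C\min(1,|x-z|)$, justify the limits below.

Let $Y$ have the Gumbel law $\Pr[Y\le y]=\exp(-\tau e^{-y})$. Its mean is $\log\tau+\gamma$, where $\gamma$ is Euler's constant, and its variance is $\pi^2/6$. For fixed $\tau$,
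$$\frac{\kappa r}{2f(z)}\Big(\int Q_\lambda f-(1-\beta)\Big)\to\int\big(\Pr[Y>y]-\mathbf 1_{\{y<0\}}\big)dy=\mathbb EY.$$
By monotonicity in $\lambda$, the value of $\tau$ corresponding to $\lambda_r$ tends to $e^{-\gamma}$, for which $\mathbb EY=0$. Now (4.1) gives
$$\kappa r^2(W_r-2z)\to2\int y\big(\Pr[Y>y]-\mathbf 1_{\{y<0\}}\big)dy=\mathbb EY^2=\frac{\pi^2}6.$$
Dividing by $2z\kappa r^2$ completes the proof. ∎
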